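# Bit Lower Bounds for the LS'15 Solver under Matrix-Vector Access

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed point, the linear system solver inside the method of [Lee-Sidford FOCS'15] runs $\Theta(B)$ iterations on $\Theta(B)$-bit numbers. We show that these two factors must multiply for every solver that sees the $n\times d$ matrix $A$ only through matrix-vector products. This holds even if products are exact, a preconditioner is supplied, and $n/C$ products of $A^\top$ with $O(B)$-bit vectors are free, for a large constant $C$. For $n\ge Cd$ and $C\log n\le B\le d^{1/2}$, the precisions of the vectors multiplied by $A$ must add up to $\Omega(B^2/\log(n/d))$.

We also find the leading constant for least squares to accuracy $\varepsilon$, over all fixed encodings of vectors, under a budget of products too small to read $A$. Suppose $A$ is very tall and ill conditioned, a few extreme singular values do not dominate, and $\varepsilon$ is small but attainable within the budget. Then the optimal number of bits is
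$$(2+o(1))\sum_{i}\log_2\frac{\sigma_i}{\sigma_d}\cdot\frac{\log(1/\varepsilon)}{\log(n/d)},$$
where $\sigma_1\ge\dots\ge\sigma_d$ are the singular values. These are bounds for the solver, not for linear programming itself.

## 1 Introduction

Let $A\in\mathbb Z^{n\times d}$ have full column rank, and consider the least squares problem
$$x^*=\arg\min_x\|Ax-c\|,\qquad\text{that is,}\qquad A^\top Ax^*=b\triangleq A^\top c .$$
For $0<\varepsilon<1$, an answer $\hat x$ is *correct* if $\|A(\hat x-x^*)\|\le\varepsilon\|Ax^*\|$.

The paper [BC] implements the linear programming method of [LS15] in $\tilde O(d^{1/2}(\mathrm{nnz}(A)+d^2)B^3)$ bit operations. One factor $B$ comes from the number of path steps. The other two come from the routine SOLVE of its Theorem 2, which solves $A^\top WAx=b$ to relative accuracy $\rho^{-10}$ in the $A^\top WA$ norm, for diagonal $W$ and $\rho=2^{\Theta(B)}$. We ask whether lower, varying or differently encoded precision can make this routine cheaper.

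A *format* is a prefix-free set of nonempty binary strings, each naming a vector in $\mathbb Z^d$. It is fixed before $A$. Fixed point and floating point vectors, scaled by a power of two, are examples. An algorithm has unlimited computation and two operations:

- In a *right product* it sends a string naming $x$ and receives $Ax$. It pays the length of the string.
- In a *left product* it sends $y\in\mathbb Z^n$ and receives $A^\top y$, free of charge.

Reading a row of $A$, or computing a row of a sketch, is a left product. Products are exact, so lower bounds also apply to methods that are required to tolerate rounding errors.

The algorithm receives $c_1,\dots,c_r\in\{\pm1\}^n$ one at a time, each with its $b$, and answers each before seeing the next. Products made during preprocessing are counted.

Some budget is necessary: $A$ is determined by $d$ right products with unit vectors, by its $n$ rows, or by one product with a long enough vector. Given a parameter $K$, a nonzero integer vector $z$ occupies $1+\log_K\|z\|$ *words*. An algorithm is *$m$-bounded* if its right vectors total at most $m/4$ words and its left vectors at most $n/16$ words.

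Throughout, $C\ge10^5$ is a sufficiently large absolute constant, $m$ is a positive integer, and
$$n\ge Cd,\quad C\log d\le m\le \frac d8,\quad 1\le r\le d,\quad K\ge n^{10},\quad K^2\ge\sigma_1\ge\dots\ge\sigma_d\ge K. \tag{1}$$
An integer matrix *has spectrum $\sigma$* if its $i$-th singular value lies in $[0.9,1.1]\sqrt n\,\sigma_i$ for every $i$. Its entries then have $O(\log K)$ bits. The cost is governed by
$$\Phi_0\triangleq\sum_{i=1}^{d}\log_2\frac{\sigma_i}{\sigma_d},\qquad \Phi_m\triangleq\sum_{i=m+1}^{d-2m}\log_2\frac{\sigma_i}{\sigma_{d-2m}} .$$

**Theorem 1.** *Assume (1) and $\beta\triangleq\Phi_m-3d\log_2n>0$, and fix a format. There are a matrix $N\succ0$ and a distribution on matrices $A$ with spectrum $\sigma$, all satisfying $0.81N\preceq A^\top A\preceq1.21N$, with the following property. Let $c_1,\dots,c_r$ be uniformly random. With probability $1-e^{-\Omega(m)}$, any randomized $m$-bounded algorithm, even one that knows $N$, either gives an incorrect answer or sends more than*
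$$r\,\beta\left(\frac{\log(1/\varepsilon)}{\log\big(40\sqrt{n/m}\big)}-2\right)\ \text{bits}.$$

The matching algorithm is not given a preconditioner.

**Theorem 2.** *Assume (1), let $k\triangleq\big\lceil\log(1/\varepsilon)/\log\big(4\sqrt{n/(Cd)}\big)\big\rceil$, and suppose $12rk\le m$. There are a format and an $m$-bounded algorithm that, on every matrix with spectrum $\sigma$, with probability at least $1-2e^{-d}$, answers correctly and sends at most $rk\,\big(\Phi_0+O(d\log(n\log K))\big)$ bits.*

Together they determine the leading constant.

**Corollary 1.1.** *Let $k^*\triangleq2\log(1/\varepsilon)/\log(n/d)$. Consider parameters satisfying (1) with $d$, $n/d$ and $k^*$ tending to infinity, and with*
$$\log\tfrac dm=o\big(\log\tfrac nd\big),\qquad rk^*=o(m),\qquad d\log(n\log K)=o(\Phi_0),\qquad \Phi_m=(1-o(1))\Phi_0 .$$
*Over all formats, the least number of bits with which an $m$-bounded algorithm succeeds with probability $2/3$ on every matrix with spectrum $\sigma$ is $(1+o(1))\,r\,k^*\Phi_0$.*

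For $m=o(d)$, the last condition holds for $\sigma_i=K^{2-i/d}$, where $\Phi_0\sim\frac12d\log_2K$. It also holds when $2m+1$ of the values equal $K$ and the rest equal $K^2$, where $\Phi_0\sim d\log_2K$. So the cost is set by a determinant rather than by the condition number.

For fixed point algorithms, a right product has *precision* $\ell\ge1$ if, after scaling by a power of two, its vector has integer entries of absolute value below $2^\ell$. The usual charge for such a product is at least $\mathrm{nnz}(A)\cdot\ell$.

**Corollary 1.2.** *Let $d$ be sufficiently large, $n\ge Cd$, $B\ge90\log_2n$, $\rho=2^B$ and $1\le r\le d/B^2$. Consider an implementation of SOLVE that sees its matrix only through products, and makes at most $n/C$ left products, on vectors with $100B$ bits before and after the point. There is a distribution on $(n+d)\times d$ matrices of condition number at most $2$, fixed weights in $[\rho^{-1},1]$, and $r$ right hand sides, all within the magnitude bound $\rho$ of [BC], on which the following holds with probability $1-e^{-\Omega(d)}$. Either some call is answered incorrectly, or the precisions of the right products add up to*
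$$\Omega\big(rB^2/\log(n/d)\big).$$

For $n\ge d^2$ and up to $d^{1/2}B$ rounds, the data structure of [BC] is of this kind: its sketches, sampled rows and iterations amount to $\tilde O(d^{3/2})$ left products. Its total precision per call is $O(B^2)$, which is therefore optimal in this model up to the factor $\log(n/d)$. For $B\le d^{1/6}$ we may take $r=\lfloor d^{1/2}B\rfloor$. The usual charge is then $\Omega(d^{1/2}\,\mathrm{nnz}(A)B^3/\log n)$.

**Why the bound does not follow from counting products.** A lower bound on the number of products cannot be multiplied by the word length. If the condition number $\kappa$ is polynomial in $n$, Theorem 2 uses only $O(\log(n\log K))$ bits per entry and iteration, although the entries of $A$ have $\Theta(\log K)$ bits. Nor must any single product be long. A vector can be cut into one-bit slices, and an exact product with a slice already depends on the small singular directions of $A$. We must rule out that slices are shared between iterations.

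We call a product *deep* if, combined with earlier ones, it cancels the large singular directions of $A$ in a new way. A counting argument shows that deep products cost $\beta$ bits each on average. An anti-concentration argument shows that a deep product, together with all products before the next deep one, gains only a factor $O(\sqrt{n/m})$ in accuracy.

**Earlier bounds and techniques.** Ghadiri, Peng and Vempala [GPV23] solve least squares in $\tilde O((d^\omega+(\mathrm{nnz}(A)+d^2)\log^2(1/\varepsilon))\log\kappa)$ bit operations. For entries of constant size, [GLP+24] remove one factor $\log(1/\varepsilon)$, which leaves the product $\log\kappa\cdot\log(1/\varepsilon)$. Refinement in variable precision goes back at least to [Kie81].

The matrix-vector lower bounds of [BHSW20, DEM26, Sha26] count products with real vectors, without a preconditioner. The communication lower bound for regression in [GLP+24] is linear in the word length. None of these multiplies the precision by the iteration count.

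We borrow three ideas for the lower bound. The unqueried part of a Gaussian matrix stays Gaussian, as in [SEAR18, BHSW20]. Integer inputs are handled with discrete Gaussians, after enlarging the query space until its orthogonal lattice has short vectors, as in [GLW+25]. Our counting argument is a quantitative version of the fact that a generic subspace is poorly approximated by rational ones, a subject begun in [Sch67].

Theorem 2 combines sketched preconditioning [RT08], whose rate is studied in [LP20], with nearest plane rounding [Bab86]. Similar rounding is used to quantize network weights [FAHA23].

**Difficulties in passing to linear programs.** Our right hand sides are random, and every answer must be highly accurate. An interior point method chooses its own right hand sides and may accept coarser directions. So we do not show that linear programming needs the factor $B^3$. We show that it cannot be lowered, in the range above, by a better product-based implementation of the same calls. We also prove nothing about algorithms that process all entries of $A$ in other ways.

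**Organization.** Section 2 (Prelims) lists imported facts and notation. Section 3 (Hard Distribution and Posterior) describes what an algorithm knows about $A$. Section 4 (Cost of Deep Products) gives the counting argument. Section 5 (Effect of One Product) bounds the progress. Section 6 (Overall Guarantees) gives the algorithm and completes the proofs.

## 2 Prelims

Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

### 2.1 Random matrices and lattices

The first fact is Theorem II.13 of [DS01].

**Imported result 2.1.** *Let $\Gamma$ be a $p\times q$ standard Gaussian matrix, $p\ge q$, and let $t>0$. Each of $\sigma_{\min}(\Gamma)\ge\sqrt p-\sqrt q-t$ and $\|\Gamma\|\le\sqrt p+\sqrt q+t$ fails with probability at most $e^{-t^2/2}$.*

The next two follow from Theorem 2.1 of [RV13] and Theorem 4.6.1 of [Ver18].

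**Imported result 2.2.** *If $\Pi$ is an orthogonal projection of rank $p$ and $c$ is uniform in $\{\pm1\}^n$, then $\|\Pi c\|\ge\sqrt p/2$ except with probability $2e^{-\Omega(p)}$.*

**Imported result 2.3.** *There is an absolute constant $C_0\ge1$ such that, for $s\ge d$, a uniform $S\in\{\pm1\}^{s\times n}$ and $\alpha=C_0\sqrt{d/s}$, with probability at least $1-2e^{-d}$,*
$$(1-\alpha)A^\top A\preceq (SA)^\top(SA)/s\preceq(1+\alpha)A^\top A .$$

We take $C\ge10^4C_0^2$. The last fact is the transference theorem of [Ban93].

**Imported result 2.4.** *If a lattice has rank $p$ and every nonzero vector of its dual has length at least $\delta$, then it contains $p$ linearly independent vectors of length at most $p/\delta$.*

### 2.2 Notation

| Symbol | Meaning |
|---|---|
| $\theta$ | $\sqrt{m/n}/40$; note $1/(40\sqrt n)\le\theta<0.01$ |
| $\tau$ | $\sigma_{d-2m}$ |
| $\delta,\ \mu$ | $K^{-1/4}$ and $1/(1000n)$ |
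| $R,\ G$ | the known and the random factor of $A=GR$; Section 3 |
| $V,\ Y$ | subspaces on which $A$ and $A^\top$ are revealed; Section 3.1 |
| $\bar V$ | $RV$ |
| $U,\ Z_i$ | top eigenspace of $R$, and $U+\bar V_i$; Section 4 |

*Figure 1: Global variables.*

## 3 Hard Distribution and Posterior

Let $\Sigma\triangleq\mathrm{diag}(\sigma)$ and $R\triangleq F^\top\Sigma F$, for an orthogonal matrix $F$ that Section 4 chooses from the format and the parameters alone. Draw $A\in\mathbb Z^{n\times d}$ with
$$\Pr[A]\propto\exp\big(-\|G\|_F^2/2\big),\qquad G\triangleq AR^{-1}.$$
Call $G$ *regular* if its singular values lie in $[0.9\sqrt n,1.1\sqrt n]$. In that case $A$ has spectrum $\sigma$, $\|A\|\le K^3$, and $N\triangleq nR^2$ satisfies the inequalities of Theorem 1. We condition on regularity only at the end.

By fixing its coins, we assume that the algorithm is deterministic. It may depend on $R$.

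### 3.1 Closed subspaces and the view

A subspace spanned by integer vectors is *closed* if every integer vector outside it is at distance at least $\delta$ from it. To *insert* an integer vector into a closed subspace, first adjoin it, unless it already belongs. Then, as long as the space is not closed, adjoin the first integer vector, in a fixed enumeration, whose distance from it lies in $(0,\delta)$.

Closing adds few dimensions.

**Lemma 3.1.** *Insert $z_1,\dots,z_t$ in order, starting from $\{0\}$. Let $\Delta_i$ be the larger of $1$ and the distance from $z_i$ to the space at the time of its insertion. The final dimension is at most $t+4\sum_i\log_K\Delta_i$.*

*Proof.* The adjoined vectors are independent and integral, so their Gram determinant is at least $1$. It equals the product of the squared distances at which they were adjoined. If $a$ vectors were adjoined in order to close the space, this gives $1\le\delta^a\prod_i\Delta_i$. ∎

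We maintain closed subspaces $V\subseteq\mathbb R^d$ and $Y\subseteq\mathbb R^n$ as follows.

1. Each right vector is inserted into $V$.
2. Whenever any vector $z$ is adjoined to $V$, the vector $Az$ is inserted into $Y$.
3. Each left vector, and each $c_j$ on arrival, is inserted into $Y$.

We reveal $A$ on $V$ and $A^\top$ on $Y$, which includes everything the algorithm is told. The *view* is the history of this process after any completed operation. Always $AV\subseteq Y$. The space $V$ depends only on the strings sent.

Lemma 3.1 gives $\dim V\le m$. If $G$ is regular, it also gives
$$\dim Y\le n/4+2r+14m\le n/2. \tag{2}$$
Indeed, the left vectors contribute at most $n/4$ and each $c_j$ at most $2$. There are at most $m$ vectors $Az$, and each has $\mathrm{dist}(Az,Y)\le K^3\,\mathrm{dist}(z,V)$. They contribute at most $13m$, plus at most $m$ from the lengths of the right vectors.

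### 3.2 Comparison with a continuous Gaussian

A Gaussian on a fine lattice is dominated by a continuous one.

**Lemma 3.2.** *Let $\mathcal C$ be a coset of a lattice of rank $\nu\ge1$ in a Euclidean space. Suppose every point of its affine hull is within $\mu\le1/(10\sqrt\nu)$ of $\mathcal C$. Let $X$ on $\mathcal C$, and $X'$ on the affine hull, have mass and density proportional to $e^{-\|x\|^2/2}$. Then for every $\mathcal E\subseteq\mathcal C$,*
$$\Pr[X\in\mathcal E]\le2\Pr[\mathrm{dist}(X',\mathcal E)\le\mu].$$

*Proof.* By Pythagoras we may move the origin to the nearest point of the affine hull. The Voronoi cell $\mathcal V$ of the lattice is symmetric and has radius at most $\mu$. Averaging over $\pm u$,
$$\int_{\mathcal V}e^{-\|x+u\|^2/2}\,du\ge e^{-0.005}\,\mathrm{vol}(\mathcal V)\,e^{-\|x\|^2/2}.$$
Summing over $x\in\mathcal E$ gives
$$\mathrm{vol}(\mathcal V)\sum_{x\in\mathcal E}e^{-\|x\|^2/2}\le e^{0.005}(2\pi)^{\nu/2}\Pr[\mathrm{dist}(X',\mathcal E)\le\mu].$$
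If $\|y\|\le2\sqrt\nu$, the point $x\in\mathcal C$ nearest to $y$ has $\|x\|^2\le\|y\|^2+0.41$. This ball has Gaussian measure at least $3/4$, so
$$\mathrm{vol}(\mathcal V)\sum_{x\in\mathcal C}e^{-\|x\|^2/2}\ge\tfrac34e^{-0.205}(2\pi)^{\nu/2}.$$
Divide, and use $\frac43e^{0.21}<2$. ∎

We apply this to the law of $G$ given the view.

**Lemma 3.3.** *Fix a view with $\dim Y\le n/2$. It determines $G_0\triangleq\Pi_YG$. Let $\tilde G$ be a standard Gaussian map from $\bar V^\perp$ to $Y^\perp$, extended by zero on $\bar V$. For every set $\mathcal E$ of matrices consistent with the view,*
$$\Pr[G\in\mathcal E\mid\text{view}]\le2\Pr\big[G_0+\tilde G\text{ is within }\mu\text{ of }\mathcal E\text{ in }\|\cdot\|_F\big].$$
*Moreover, $G$ is regular except with probability $4e^{-n/800}$.*

*Proof.* Each step of the process depends only on values revealed earlier and on the $c_j$, which are independent of $A$. So the matrices $A$ producing this view are exactly those with the revealed restrictions to $V$ and $Y$. They form a coset of
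$$\mathcal L\triangleq\{E\in\mathbb Z^{n\times d}:EV=0,\ E^\top Y=0\}.$$

The dual of $\mathbb Z^d\cap V^\perp$ is $\Pi_{V^\perp}\mathbb Z^d$, whose nonzero vectors have length at least $\delta$ because $V$ is closed. By Imported result 2.4, $V^\perp$ has a basis of integer vectors $x$ of length at most $d/\delta$. Likewise $Y^\perp$ has a basis of integer vectors $y$ of length at most $n/\delta$.

The matrices $yx^\top R^{-1}$ lie in $\mathcal LR^{-1}$ and form a basis of the space in which $\tilde G$ takes values. Each has Frobenius norm at most $nd/(\delta^2K)$. Rounding coefficients in this basis bounds the covering radius by $\frac12(nd)^2K^{-1/2}\le\mu$.

Since $G\bar V\subseteq Y$, the affine hull of the possible $G$ is $G_0$ plus this space, and $G_0$ is orthogonal to the space. Lemma 3.2 gives the first claim.

For the second, apply the first to the empty view. By Imported result 2.1, a Gaussian matrix has its singular values in $[0.94\sqrt n,1.06\sqrt n]$ except with probability $2e^{-n/800}$. Every matrix within $\mu$ of such a matrix is regular. ∎

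## 4 Cost of Deep Products

Let $U$ be spanned by the eigenvectors of $R$ belonging to $\sigma_1,\dots,\sigma_{d-2m}$. Let $V_i$ be the space $V$ after the $i$-th right product, with $V_0=\{0\}$, and put $Z_i\triangleq U+\bar V_i$. Each $Z_i$ has codimension at least $m$.

**Definition 4.1.** *Let $p$ be the index of the last deep product before the $i$-th, or $0$ if there is none. The $i$-th product is* deep *if some unit vector $q\in\bar V_i$, orthogonal to $\bar V_p$, has $\mathrm{dist}(q,Z_p)>\theta$.*

For a subspace $V$ with orthonormal basis $P$, write $\pi_k(V)$ for the product of the $k$ smallest eigenvalues of $P^\top R^2P$. Deep products make this small.

**Lemma 4.1.** *If $k\ge1$ of the first $i$ products are deep, then $k\le\dim V_i$ and $\pi_k(V_i)\le(\tau/\theta)^{2k}$.*

*Proof.* The vectors $q_1,\dots,q_k$ witnessing depth are orthonormal. Each $\Pi_{U^\perp}q_j$ is at distance more than $\theta$ from the span of the earlier ones. So these projections have Gram determinant at least $\theta^{2k}$.

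Put $X\triangleq R^{-1}[q_1\cdots q_k]$, whose columns lie in $V_i$. Since $R^{-2}\succeq\tau^{-2}\Pi_{U^\perp}$, we have $\det(X^\top X)\ge(\theta/\tau)^{2k}$. Also $X^\top R^2X=I$. Hence the orthonormal frame $Q\triangleq X(X^\top X)^{-1/2}$ has $\det(Q^\top R^2Q)\le(\tau/\theta)^{2k}$. By eigenvalue interlacing, $\pi_k(V_i)$ is at most this determinant. ∎

For a fixed subspace and a random rotation, this outcome is very unlikely.

**Lemma 4.2.** *Let $V$ be fixed with $1\le k\le\dim V\le m$, and let $F$ be Haar distributed. Then*
$$\Pr\big[\pi_k(V)\le(\tau/\theta)^{2k}\big]\le\tfrac43\,50^{-k}\,2^{-k\beta}.$$

*Proof.* Let $\Gamma$ be a $d\times\dim V$ standard Gaussian matrix with polar decomposition $\Gamma_0T$. The factors are independent, and $\Gamma_0$ is distributed as $FP$. By Markov's inequality, $\|T\|\le2d$ with probability at least $3/4$. In that case the eigenvalues of $J\triangleq\Gamma^\top\Sigma^2\Gamma$ are at most $4d^2$ times those of $\Gamma_0^\top\Sigma^2\Gamma_0$. At the cost of a factor $4/3$, it therefore suffices to bound the probability that the $k$ smallest eigenvalues of $J$ have product at most $(2d\tau/\theta)^{2k}$.

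*Passing to distances.* The inverse of that product is at most the sum of the $k\times k$ principal minors of $J^{-1}$. By Jacobi's identity these minors are $\det J_{I^c}/\det J$, for $|I|=k$. So one of at most $d^k$ sets $I$ has
$$\det J/\det J_{I^c}\le(2d^{3/2}\tau/\theta)^{2k}. \tag{3}$$
For fixed $I$ the left side is $\xi_1^2\cdots\xi_k^2$. Here $\xi_j$ is the distance of the $j$-th column of $\Sigma\Gamma$ in $I$ from the span of the earlier columns in $I$ and the columns outside $I$.

*A negative moment.* Condition on those other columns. Then $\xi_j=\|\Pi\Sigma g\|$ for a standard Gaussian $g$ and a projection $\Pi$ of corank at most $m-1$. The $i$-th singular value of $\Pi\Sigma$ is at least $\sigma_{i+m-1}$. Put $\nu\triangleq d-3m+1$. For independent standard normal variables $g_i$, the inequality of arithmetic and geometric means gives
$$\xi_j^2\ge\sum_{i=m}^{d-2m}\sigma_i^2g_i^2\ge\prod_{i=m}^{d-2m}(\sigma_i|g_i|)^{2/\nu}.$$
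We have $\mathbb E|g_i|^{-1+1/\nu}\le\nu+1\le d$. Since $\sigma_m/\tau$ is the largest of the $\nu$ ratios $\sigma_i/\tau$, we also have $\prod_{i=m}^{d-2m}(\sigma_i/\tau)^{1-1/\nu}\ge2^{\Phi_m}$. So, conditionally,
$$\mathbb E\,(\tau/\xi_j)^{\nu-1}\le d^d\,2^{-\Phi_m}.$$

*Collecting.* These conditional bounds multiply. By Markov's inequality, (3) has probability at most
$$\big((2d^{5/2}/\theta)^d\,2^{-\Phi_m}\big)^k\le\big(100^{-d}\,2^{-\beta}\big)^k,$$
because $2d^{5/2}/\theta\le80d^{5/2}n^{1/2}\le n^3/100$. Sum over $I$ and use $d\cdot100^{-d}\le1/50$. ∎

A union bound now gives one rotation that defeats every short sequence of strings.

**Lemma 4.3.** *There is an orthogonal $F$ for which every run of every $m$-bounded algorithm with $k$ deep products sends at least $k\beta$ bits.*

*Proof.* The format is prefix-free, so at most $2^{k\beta+1}$ sequences of strings have total length at most $k\beta$. Each determines its space $V$ without reference to $F$. By Lemmas 4.1 and 4.2, a Haar matrix fails with probability at most $\sum_{k\ge1}\frac83\,50^{-k}<1$. ∎

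We fix this $F$.

## 5 Effect of One Product

Let $c$ be the current right hand side, and write the solution in the coordinates $z^*\triangleq Rx^*$. With $H\triangleq G^\top G/n$, we have $z^*=H^{-1}G^\top c/n$.

The main lemma says that no subspace chosen from the view is much closer to $z^*$ than $\bar V$ is, unless it has small codimension.

**Lemma 5.1.** *Fix a view after the arrival of $c$, and a subspace $Z\supseteq\bar V$ of codimension at least $m$. The conditional probability that $G$ is regular and*
$$\mathrm{dist}(z^*,Z)<2\theta\,\mathrm{dist}(z^*,\bar V)$$
*is at most $4\cdot2^{-m}$.*

*Proof.* We may assume that some regular matrix is consistent with the view, so (2) holds.

*Normalization.* The view determines $G^\top c$ and the restriction of $H$ to $\bar V$, because $c\in Y$ and $G\bar V\subseteq Y$. So it determines the point $z_0\in\bar V$ for which the residual $u\triangleq G^\top c/n-Hz_0$ is orthogonal to $\bar V$, and it determines $u$. We have $z^*=z_0+H^{-1}u$.

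If $u=0$, the event is empty. Otherwise rescale $u$ to be a unit vector. On the event in question, $H$ has eigenvalues in $[0.81,1.21]$, so $\mathrm{dist}(H^{-1}u,Z)<2.5\theta$.

*Passing to the continuous law.* Suppose $G'\triangleq G_0+\tilde G$ is within $\mu$ of such a $G$, and put $H'\triangleq G'^\top G'/n$. Then $\|H'-H\|\le\mu$, and so $\|H'^{-1}-H^{-1}\|\le2\mu\le\theta/2$. Therefore
$$0.8I\preceq H'\preceq1.25I\qquad\text{and}\qquad\mathrm{dist}(H'^{-1}u,Z)<3\theta. \tag{4}$$
By Lemma 3.3 it suffices to show that (4) has probability at most $2\cdot2^{-m}$.

*The best approximation in $Z$.* Let $z\in Z$ be the point for which $u'\triangleq u-H'z$ is orthogonal to $Z$. It is a function of the restriction of $\tilde G$ to $Z$, and is defined whenever $G'$ is injective on $Z$. We have $H'^{-1}u=z+H'^{-1}u'$. Under (4), pairing with $u'\perp Z$ gives
$$0.8\|u'\|\le\mathrm{dist}(H'^{-1}u',Z)<3\theta,$$
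so $\|u'\|<4\theta$. Pairing instead with $u\perp\bar V$ gives
$$\mathrm{dist}(z,\bar V)\ge\langle z,u\rangle\ge0.8-1.25\cdot4\theta\ge0.75 .$$
By (2) and Imported result 2.1, the least singular value of $\tilde G$ on $\bar V^\perp$ is at least $0.6\sqrt n$, except with probability $e^{-n/800}\le2^{-m}$. Outside that exception, (4) implies
$$\|\tilde Gz\|\ge0.45\sqrt n\qquad\text{and}\qquad\|u'\|<4\theta=0.1\sqrt{m/n}. \tag{5}$$

*Fresh randomness.* Condition on the restriction of $\tilde G$ to $Z$. This fixes $z$ and $\tilde Gz\in Y^\perp$. Since $G_0^\top\tilde G=0$,
$$u'=\Pi_{Z^\perp}\big(u-G_0^\top G_0z/n\big)-\big(\Pi_{Z^\perp}\tilde G^\top\big)(\tilde Gz)/n .$$
As $Z^\perp\subseteq\bar V^\perp$, the map $\Pi_{Z^\perp}\tilde G^\top$ from $Y^\perp$ to $Z^\perp$ is still standard Gaussian. So $u'$ is a spherical Gaussian vector in $Z^\perp$, with some mean and with standard deviation $s=\|\tilde Gz\|/n$ in each coordinate.

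Under (5), $m$ fixed coordinates of $u'/s$ lie in a ball of radius $\frac29\sqrt m$. This ball has volume at most $(2\pi e)^{m/2}(2/9)^m$, and the density is at most $(2\pi)^{-m/2}$. The probability is at most $(2\sqrt e/9)^m\le2^{-m}$. ∎

A new right hand side starts far from everything known.

**Lemma 5.2.** *Fix a regular $G$ and a subspace $Z$ of codimension at least $m$. For uniform $c$, except with probability $2e^{-\Omega(m)}$, we have $\mathrm{dist}(z^*,Z)\ge2\theta\|z^*\|>0$.*

*Proof.* We have $\|z^*\|\le1/0.9$. The matrix $\Pi_{Z^\perp}(G^\top G)^{-1}G^\top$ has rank at least $m$, and its nonzero singular values are at least $1/(1.1\sqrt n)$. Apply Imported result 2.2 to the projection onto its row space. This gives $\mathrm{dist}(z^*,Z)\ge\sqrt{m/n}/2.2$, which exceeds $2\theta/0.9$. ∎

Products that are not deep stay near the space of the last deep one. Write $D_i\triangleq\mathrm{dist}(z^*,\bar V_i)$, which is nonincreasing in $i$.

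**Lemma 5.3.** *Let $p$ be the last deep index that is at most $i$, or $0$ if there is none. Then $D_i\ge\mathrm{dist}(z^*,Z_p)-\theta D_p$.*

*Proof.* For $i=p$ this follows from $\bar V_p\subseteq Z_p$. Otherwise write $\Pi_{\bar V_i}z^*=\Pi_{\bar V_p}z^*+q$. The vector $q$ lies in $\bar V_i$, is orthogonal to $\bar V_p$, and has norm at most $D_p$. Product $i$ is not deep, so $\mathrm{dist}(q,Z_p)\le\theta D_p$. The triangle inequality finishes the proof. ∎

## 6 Overall Guarantees

### 6.1 The matching algorithm

Put $s\triangleq\lfloor n/64\rfloor$ and $\alpha\triangleq C_0\sqrt{d/s}$. By the choice of $C$, we have $3\alpha\le\frac14\sqrt{Cd/n}\le\frac14$.

> **Once.** Compute $SA$ by $s$ left products, for a uniform $S\in\{\pm1\}^{s\times n}$. Factor $(SA)^\top(SA)/s=T^\top T$, with $T$ upper triangular and with positive diagonal $t_1,\dots,t_d$.
>
> **For each $b$.** Start from $x=0$ and repeat $k$ times:
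> 1. Set $v\triangleq(T^\top T)^{-1}(b-A^\top Ax)$. Stop if $v=0$.
> 2. Let $h_i$ be the power of two with $h_it_i\in(\frac12,1]\cdot\alpha\|Tv\|/\sqrt d$.
> 3. For $i=d,\dots,1$, choose $\tilde v_i\in h_i\mathbb Z$ with $|(T(\tilde v-v))_i|\le h_it_i/2$.
> 4. Send $z\triangleq\tilde v/\min_ih_i\in\mathbb Z^d$ as a right product, and then $Az$ as a left product. Add $\tilde v$ to $x$ and update $A^\top Ax$.

*Figure 2: Refinement with nearest plane rounding.*

*Proof of Theorem 2.* Assume the event of Imported result 2.3. The algorithm aborts rather than exceed its budget.

*Convergence.* Let $e\triangleq x^*-x$. Then $\|T(e-v)\|\le\frac{\alpha}{1-\alpha}\|Te\|$ and $\|Tv\|\le\frac1{1-\alpha}\|Te\|$. Step 3 gives $\|T(\tilde v-v)\|\le\frac\alpha2\|Tv\|$. So each iteration multiplies $\|Te\|$ by at most $2\alpha$. After $k$ iterations, $\|Ae\|\le(3\alpha)^k\|Ax^*\|\le\varepsilon\|Ax^*\|$.

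*Budget.* Each $t_i$ lies between $\sigma_{\min}(T)$ and $\|T\|$, and the ratio of these two is at most $3K$. Using $\|\tilde v\|\le2\|Tv\|/\sigma_{\min}(T)$ and $\alpha\ge\sqrt{d/n}$, we get $\|z\|\le12\sqrt nK\le K^2$ and $\|Az\|\le K^5$. So the right vectors occupy at most $3rk\le m/4$ words. The left vectors occupy at most $2s+6rk\le n/16$ words.

*Bits.* Each entry is $z_i=a_i2^{e_i}$, with $a_i=\tilde v_i/h_i$ and $1\le2^{e_i}\le K^2$. The same estimates give $|a_i|\le4\sqrt n\,t_i/\sigma_{\min}(T)$.

The format writes the sign and the digits of each $a_i$, preceded by self-delimiting codes for their number and for $e_i$. This takes $\log_2(|a_i|+1)+O(\log\log K)$ bits per entry. Finally $\prod_it_i=\det T$, and the singular values of $T$ are within a constant factor of $\sqrt n\sigma_i$. So
$$\sum_i\log_2\big(t_i/\sigma_{\min}(T)\big)\le\Phi_0+O(d).\qquad∎$$

### 6.2 Proof of the main theorem

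*Proof of Theorem 1.* We apply the lemmas of Section 5 at three kinds of moments.

1. When a right hand side arrives after $i_0$ right products, apply Lemma 5.2 to $Z_{i_0}$.
2. When the string of the $i$-th right product has been chosen but not answered, and a right hand side is pending, apply Lemma 5.1 to $Z_i\supseteq\bar V_{i-1}$. The view determines $Z_i$.
3. When an answer $\hat x$ is announced, apply Lemma 5.1 to $\bar V+\mathbb R\,R\hat x$.

There are at most $2r+m/4\le3d$ such moments. Since $m\ge C\log d$, the probability that $G$ is regular and some conclusion fails is $e^{-\Omega(m)}$. By Lemma 3.3 this remains true after conditioning on regularity, and the conditioned law is the distribution of the theorem. Assume that no conclusion fails.

Fix a right hand side, arriving after $i_0$ right products. For $i\ge i_0$ up to the time of its answer, let $k(i)$ count the deep products with index in $(i_0,i]$. We claim that
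$$D_i\ge\theta^{k(i)+1}\|z^*\|. \tag{6}$$
Let $p$ be as in Lemma 5.3.

If $k(i)=0$, then $Z_p\subseteq Z_{i_0}$. Item 1 gives $\mathrm{dist}(z^*,Z_p)\ge2\theta\|z^*\|$, and $D_p\le\|z^*\|$. So Lemma 5.3 gives (6).

Otherwise $p>i_0$, and item 2 gives $\mathrm{dist}(z^*,Z_p)\ge2\theta D_{p-1}$. Since $D_p\le D_{p-1}$, Lemma 5.3 gives $D_i\ge\theta D_{p-1}$. As $k(p-1)=k(i)-1$, the claim follows by induction.

Suppose the answer is given after $k$ deep products for this right hand side. By item 3, (6) and regularity,
$$\frac{\|A(\hat x-x^*)\|}{\|Ax^*\|}\ge\frac{0.9}{1.1}\cdot\frac{\|R\hat x-z^*\|}{\|z^*\|}\ge\frac{0.9}{1.1}\cdot2\theta^{k+2}>\theta^{k+2}.$$
A correct answer therefore needs $k>\log(1/\varepsilon)/\log(1/\theta)-2$. Different right hand sides use disjoint sets of products. Summing over the $r$ of them and applying Lemma 4.3 proves the theorem. ∎

### 6.3 The two corollaries

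*Proof of Corollary 1.1.* Under the hypotheses, $\beta=(1-o(1))\Phi_0$ and $\log(40\sqrt{n/m})=(\frac12+o(1))\log(n/d)$. In Theorem 2, $k=(1+o(1))k^*$, so eventually $12rk\le m$. Both theorems then give $(1+o(1))\,rk^*\Phi_0$. ∎

*Proof of Corollary 1.2.* Take $K\triangleq2^{\lfloor B/8\rfloor}\ge n^{10}$ and $m\triangleq\lfloor d/8\rfloor$. Let $\sigma_i=K^2$ for $i<d-2m$, and $\sigma_i=K$ otherwise. Then
$$\beta=(d-3m-1)\log_2K-3d\log_2n\ge0.2\,d\log_2K .$$
Use the format that writes the precision $\ell$ in unary and then the signed entries. It takes at most $4d\ell$ bits, and the vector occupies at most $2\ell$ words.

Draw $A$ from Theorem 1, and give the implementation
$$A'\triangleq\begin{bmatrix}A\\K^3I\end{bmatrix},\qquad W\triangleq\begin{bmatrix}I&0\\0&K^{-8}I\end{bmatrix},\qquad b_j\triangleq A^\top c_j .$$
Since $\|A\|\le K^3$, the condition number of $A'$ is at most $\sqrt2$. The matrices $A'^\top A'$ and $A'^\top WA'$, their inverses, and the integer vectors $b_j$ all have norm at most $\rho$. A product with $A'$ or its transpose is simulated by one with $A$ or its transpose.

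We have $A'^\top WA'=A^\top A+K^{-2}I$ and $A^\top A\succeq K^2I$. So a solution at accuracy $\rho^{-10}$ for $A'^\top WA'$ is correct for $A$ with $\varepsilon\triangleq2K^{-4}$. For this $\varepsilon$, the bound of Theorem 1 is $\Omega(rdB^2/\log(n/d))$ bits.

Stop the implementation just before its total precision would exceed $\gamma rB^2/\log(n/d)$, for a small constant $\gamma>0$. Since $rB^2\le d$, its right vectors occupy at most $2\gamma d\le m/4$ words. Each left vector occupies at most $2000$ words, so the left vectors total at most $2000n/C\le n/16$.

The stopped algorithm is thus $m$-bounded, and for small $\gamma$ it sends fewer bits than the bound of Theorem 1. It answers all calls correctly with probability $e^{-\Omega(d)}$. ∎
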